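# GRAPHICAL INTERACTION MODELS FOR HIGH-DIMENSIONAL TIME SERIES: A SHARP THRESHOLD FOR EFFICIENT MODEL SELECTION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the choice of order and graph in graphical vector autoregressions by Akaike's criterion when the dimension $d$ may grow with, and even exceed, the sample size $T$. For Gaussian processes whose conditional independence graph has bounded degree, we find a threshold governed by the constant $2/e$. Below it the criterion is asymptotically efficient in Kullback-Leibler loss, and above it the loss is of larger order than that of the best candidate. If the inverse covariances decay geometrically with rate $\rho<2/e$, selection among all graphs breaks down at $d=T^{(1-\log 2)/(2\log(1/\rho))}$. For fixed $d$ we obtain Eichler's efficiency theorem under weaker conditions.

2020 *Mathematics Subject Classification.* Primary 62M10; Secondary 62H22, 62M15.

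*Key words and phrases.* Graphical models, high-dimensional time series, Whittle likelihood, AIC, asymptotic efficiency.

## 1. INTRODUCTION

The conditional independence graph of a stationary Gaussian time series records the nonzero entries of its inverse spectral matrix (Dahlhaus 2000). Eichler (preprint) parametrized vector autoregressions by their inverse covariances, so that each graph defines a linear constraint, and chose the order and the graph by a version of AIC. His main result, Theorem 5.3, states that this choice is asymptotically efficient: its Kullback-Leibler loss is equivalent to that of the best fitted candidate. The dimension is fixed, the covariances satisfy $\sum_u|u|^\beta\|R(u)\|<\infty$ for some $\beta>1$, all candidate spectra are uniformly bounded and smooth, and the largest order $P_T$ satisfies $P_T^{5/2}\log^2T=o(T)$.

This notion of efficiency goes back to Shibata (1980); see also Taniguchi (1980). For univariate autoregressions it has been extended to same-realization prediction by Ing and Wei (2005) and to weakly dependent non-Gaussian processes by Jirak and Köstenberger (2024), with nested models of order $o(\sqrt T)$. Work on large graphical models for time series has mainly concerned convex penalties, rates of convergence and recovery of the graph (e.g. Songsiri and Vandenberghe 2010, Jung et al. 2015, Fiecas et al. 2019, Tugnait 2022). We know of no efficiency result for these models in growing dimension.

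Two known effects then compete. Penalties of Akaike's size fail on very rich lists of models (Birgé and Massart 2007), but they rarely admit a large block of superfluous parameters (Cai 1999, Yanagihara et al. 2015). At order $p$ an edge carries $2p+1$ parameters. A $\chi^2$ approximation therefore suggests that AIC accepts a superfluous edge with probability roughly $(2/e)^p$.

We prove that this constant determines where efficiency ends. The candidates are all graphs of degree at most $D_T$, and the growth condition is
$$D_T^2P_T\log(dP_T)=o(T).$$
It permits $d\gg T$, and for $D_T\ge d$ every graph is a candidate. The fitted spectra are not constrained to be bounded or smooth. For fixed $d$, summable covariances and $P_T\log P_T=o(T)$ suffice. We keep the assumption of normality, and we require the true graph to have bounded degree.

Section 2 describes the models. Section 3 gives expansions for the Whittle estimates that hold simultaneously for all candidates and need no uniform consistency of the fitted spectra. Section 4 determines the smallest attainable loss, and Section 5 establishes the threshold. The lemmas are proved in the appendices.

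## 2. GRAPHICAL VECTOR AUTOREGRESSIONS OF GROWING DIMENSION

Let $\mathcal H$ be the space of functions $A(\lambda)=\sum_uA[u]e^{-i\lambda u}$ with square summable real $d\times d$ coefficients satisfying $A[-u]=A[u]'$. We say that $A$ has *order* $p$ if $A[u]=0$ for $|u|>p$. Put
$$\tau(A)=\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{tr}A(\lambda)\,d\lambda,\qquad \langle A,B\rangle=\tau(AB),\qquad \|A\|^2=\langle A,A\rangle,$$
and let $\|A\|_\infty$ be the supremum over $\lambda$ of the operator norm of $A(\lambda)$. For absolutely summable coefficients we also use
$$\|A\|_1=\max_a\sum_b\sum_u|A_{ab}[u]|,\qquad \|A\|_*=\max_a\sum_b\sup_{s\le t,\ \lambda}\Big|\sum_{u=s}^tA_{ab}[u]e^{-i\lambda u}\Big|.$$
The values of $A$ are Hermitian, and the inner supremum is invariant under a shift of the lags. Hence
$$\|A\|_\infty\le\|A\|_*\le\|A\|_1,\qquad \|gAg\|_*\le\|g\|_1^2\|A\|_*.\tag{2.1}$$

For each $T$, let $X$ be a centred stationary Gaussian process of dimension $d=d_T$. Its spectral matrix $f$ is normalized by $f[u]=\mathbb EX(t+u)X(t)'$, and we write $K_0=f^{-1}$. The matrices $K_0[u]$ are the inverse covariances. Two distinct vertices $a,b$ are adjacent in the conditional independence graph $G_0$ exactly when $K_{0,ab}\ne0$.

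**Assumption 2.1.** There are constants $c_0\ge1$ and $D_0$ and a finite sequence $\psi(M)\downarrow0$, none depending on $T$, such that

(i) $c_0^{-1}\mathbb 1_d\le f(\lambda)\le c_0\mathbb 1_d$ for all $\lambda$;

(ii) the maximal degree $\deg G_0$ is at most $D_0$;

(iii) $\max_a\sum_b\sum_{|u|>M}|K_{0,ab}[u]|\le\psi(M)$ for all $M\ge0$.

This assumption is in force throughout. The letters $c,C$ denote positive constants that depend only on $c_0,D_0,\psi$ and the taper introduced below. Further dependence is shown by subscripts. In particular, $\|K_0\|_1\le C$.

**Definition 2.2** (Graphical vector autoregression). For $m=(p,G)$, where $p\ge 1$ and $G$ has edge set $E$, let $S_m$ consist of the $A\in\mathcal H$ of order $p$ whose off-diagonal entries vanish outside $E$. The model VAR$(p,G)$ consists of the spectra $K^{-1}$ with $K$ in
$$S_m^+=\{K\in S_m:K(\lambda)\text{ is positive definite for all }\lambda\}.$$
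Its dimension is $k_m=d(p+1)+(2p+1)|E|$.

The inner product $\langle A,B\rangle_f=\tau(AfBf)$ satisfies $c_0^{-1}\|A\|\le\|A\|_f\le c_0\|A\|$. Let $\pi_m$ and $\Pi_m$ be the orthogonal projections onto $S_m$ for $\langle\cdot,\cdot\rangle$ and $\langle\cdot,\cdot\rangle_f$, respectively. The map $\pi_m$ deletes lags and entries, and it does not increase $\|\cdot\|_*$.

Twice the Kullback-Leibler information rate between $f$ and $K^{-1}$ equals
$$\ell(K)=\tau\big(H_K-\log(\mathbb 1_d+H_K)\big),\qquad H_K=f^{1/2}Kf^{1/2}-\mathbb 1_d .$$
This function is strictly convex, with gradient $f-K^{-1}$. The approximation error of a model is described by
$$\ell_m=\inf_{K\in S_m^+}\ell(K),\qquad B_m=K_0-\pi_mK_0 .$$

**Lemma 2.3.** (i) *For all $K\in S_m^+$ and all bounded $Z\in\mathcal H$,*
$$|\langle K-K_0,Z\rangle|\le C\|Z\|\,\ell(K)^{1/2}+C\|Z\|_\infty\,\ell(K).\tag{2.2}$$
(ii) *There is $A_m\in S_m$ with $A_m\ge K_0/2$ and $\|A_m-K_0\|\le C\|B_m\|$.*

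(iii) *We have $c\|B_m\|^2\le\ell_m\le C\|B_m\|^2$.*

We say that $A\in\mathcal H$ has *range* $r$ if $A_{ab}=0$ whenever $a$ and $b$ are at distance greater than $r$ in $G_0$. Likewise, a graph has range $r$ if each of its edges joins vertices at distance at most $r$ in $G_0$. The next lemma uses polynomial approximation of inverses, a device due to Demko et al. (1984).

**Lemma 2.4.** *For every $\eta\in(0,1/2)$ there are $r_\eta$ and $C_\eta$ with the following properties.*

(i) *There is $g\in\mathcal H$ of order and range $r_\eta$ with $\|g\|_1\le C_\eta$ and $(1-\eta)g\le f\le(1+\eta)g$.*

(ii) *For every $m$ and $w\in S_m$ there are $U\in S_m$ and $Z\in\mathcal H$ with $w=\pi_m(fUf+Z)$ and*
$$\|U\|\le C\|w\|,\qquad \|Z\|\le C\eta\|w\|,\qquad \|U\|_\infty+\|Z\|_\infty\le C_\eta\|w\|_* .$$
*If $w$ has range $r$, then $U$ has range $r+r_\eta$.*

## 3. WHITTLE ESTIMATION

We observe $X(1),\dots,X(T)$. Let $h:[0,1]\to[0,1]$ be a taper of bounded variation with $\int h^2>0$; the choice $h=1$ is allowed. Set $h_t=h(t/T)$ for $1\le t\le T$ and $h_t=0$ otherwise, and put
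$$T_j=\sum_th_t^j,\qquad c_h=\frac{\int h^4}{(\int h^2)^2},\qquad\sigma^2=\frac{2c_h}T .$$
The periodogram $I\in\mathcal H$ has coefficients $I[u]=T_2^{-1}\sum_th_{t+u}h_tX(t+u)X(t)'$. The Whittle estimate $\hat K_m$ minimizes
$$\mathcal L_T(K)=\tfrac12\{\langle K,I\rangle-\tau(\log K)\}$$
over $S_m^+$. Equivalently, it solves $\pi_m(K^{-1}-I)=0$, which are the likelihood equations of Eichler (preprint, Theorem 3.4).

The list of candidates is
$$\mathcal M_T=\{(p,G):Q_T\le p\le P_T,\ \deg G\le D_T\},$$
with integers $1\le Q_T\le P_T$ and $D_T$. The usual choice is $Q_T=1$. Define
$$\beta_T(p)=\sum_{|u|>p}\sum_{a,b}K_{0,ab}[u]^2,\qquad N_T(p)=dp+T\beta_T(p).$$

**Assumption 3.1.** As $T\to\infty$,

(i) $P_T\to\infty$, $D_T\to\infty$ and $D_T^2P_T\log(dP_T)/T\to0$;

(ii) $\min_{Q_T\le p\le P_T}N_T(p)/d\to\infty$.

Since $D_T$ may exceed $d$, fixed dimension is included. For a fixed process and $Q_T=1$, condition (ii) says that $X$ is not an autoregression of finite order. Assumption 3.1 is in force from now on.

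Write $W=I-f$ and $\tilde W=I-\mathbb EI$.

**Lemma 3.2.** *Let $\varepsilon_T=C_1\{P_T\log(dP_T)/T\}^{1/2}$, where $C_1$ is a sufficiently large constant. Let $\Omega_T$ be the event that*
$$\Big|\sum_{u=s}^tY_{ab}[u]e^{-i\lambda u}\Big|\le\varepsilon_T$$
*for $Y\in\{W,\tilde W\}$, all $a,b,\lambda$ and all $-2P_T\le s\le t\le2P_T$. Then $\mathbb P(\Omega_T)\to1$.*

Consequently, on $\Omega_T$ and for $p\le P_T$ and $\deg G\le2D_T$,
$$\max\{\|\pi_mW\|_*,\|\pi_m\tilde W\|_*\}\le\bar\varepsilon_T:=(2D_T+1)\varepsilon_T\to0.\tag{3.1}$$

For a finite-dimensional subspace $S\subseteq\mathcal H$ let
$$v(S)=\sup\{\langle A,W\rangle^2:A\in S,\ \|A\|_f\le1\},\qquad v_m=v(S_m).$$
If $(A_i)$ is an $f$-orthonormal basis of $S$, then $v(S)=\sum_i\langle A_i,W\rangle^2$. Thus $v$ is additive over $f$-orthogonal sums.

**Theorem 3.3.** *For large $T$, on $\Omega_T$, all estimates $\hat K_m$ with $m\in\mathcal M_T$ exist and are unique. Uniformly on $\Omega_T$ and in $m\in\mathcal M_T$,*
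$$\ell(\hat K_m)=\ell_m+\tfrac12v_m+o(\ell_m+v_m),\tag{3.2}$$
$$2\mathcal L_T(\hat K_m)=d+\tau(\log f)+\ell_m-\tfrac12v_m+\langle\Pi_mK_0,W\rangle+o(\ell_m+v_m).\tag{3.3}$$

*Proof.* Put $w=\pi_mW$, so that $cv_m\le\|w\|^2\le Cv_m$. For $0\le t\le1$ define
$$F(t)=\inf_{K\in S_m^+}\{\ell(K)+t\langle K-\Pi_mK_0,w\rangle\}.$$

We first show that the infimum is attained. Up to a constant, the objective is $\langle K,f+tw\rangle-\tau(\log K)$, and $f+tw\ge(2c_0)^{-1}\mathbb 1_d$ by (3.1). It is coercive and lower semicontinuous on the closure of $S_m^+$, so it has a minimizer $K$ there. Suppose that $K(\lambda_0)x=0$ for some $x\ne0$. Then $x^*K(\lambda)x=O(|\lambda-\lambda_0|^2)$, and hence $\tau(K^{-1})=\infty$. The derivative in the direction $\mathbb 1_d$ would be $-\infty$, which is impossible. So there is a unique minimizer $K_t\in S_m^+$, and
$$\langle A,f-K_t^{-1}\rangle=-t\langle A,w\rangle\qquad(A\in S_m).\tag{3.4}$$
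Here the subscript $t$ always refers to this path, while $K_0$ remains $f^{-1}$. At $t=1$ the minimizer is $\hat K_m$.

Next we bound the symmetrized divergence. With $H=H_{K_t}$, put
$$J=\langle K_t-K_0,f-K_t^{-1}\rangle=\tau\big(H^2(\mathbb 1_d+H)^{-1}\big)\ge\ell(K_t).$$
Inserting $A_m$ from Lemma 2.3 and using (3.4) gives
$$J=-t\langle K_t-A_m,w\rangle+\tau\big(H_{A_m}H(\mathbb 1_d+H)^{-1}\big).$$
For $a\ge-1/2$ and $x>-1$ we have
$$\frac{ax}{1+x}\le\frac34\,\frac{x^2}{1+x}+a^2 .$$
Indeed, for $x\ge-2/3$ use $ax\le\frac34x^2+\frac13a^2$, and for $x<-2/3$ use $ax\le|x|/2\le\frac34x^2$. Since $H_{A_m}\ge-\frac12\mathbb 1_d$, this inequality applies to the diagonal entries of $H_{A_m}(\lambda)$ in an eigenbasis of $H(\lambda)$. Together with (2.2), it yields
$$\tfrac14J\le C\|w\|(J^{1/2}+\|B_m\|)+C\bar\varepsilon_TJ+C\|B_m\|^2 .$$
For large $T$ it follows that
$$J\le C(\ell_m+v_m).\tag{3.5}$$

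Now fix $\eta$ and write $w=\pi_m(fUf+Z)$ as in Lemma 2.4. Let $w^\sharp\in S_m$ be defined by $\langle A,w^\sharp\rangle_f=\langle A,w\rangle$ for all $A\in S_m$. Then $\langle A,w^\sharp-U\rangle_f=\langle A,Z\rangle$ on $S_m$, so
$$\|U-w^\sharp\|_f\le C\eta\|w^\sharp\|_f.\tag{3.6}$$
Since $\|w^\sharp\|_f^2=v_m$, this gives $|\langle U,w\rangle-v_m|\le C\eta v_m$. As $K_0-\Pi_mK_0$ is $f$-orthogonal to $U$, we have
$$F_1(t):=\langle K_t-\Pi_mK_0,w\rangle=\tau(H\bar U)+\langle K_t-\Pi_mK_0,Z\rangle,\qquad \bar U=f^{1/2}Uf^{1/2}.$$
Split $H=H(\mathbb 1_d+H)^{-1}+H^2(\mathbb 1_d+H)^{-1}$. By (3.4) with $A=U$, the first part contributes exactly $-t\langle U,w\rangle$ to $\tau(H\bar U)$. The second part is nonnegative definite, so it contributes at most $\|\bar U\|_\infty J$ in absolute value. By (2.2), the term involving $Z$ is bounded in absolute value by $C\|Z\|(J^{1/2}+\|B_m\|)+C\|Z\|_\infty J$. Hence (3.1) and (3.5) give
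$$|F_1(t)+tv_m|\le(C\eta+C_\eta\bar\varepsilon_T)(\ell_m+v_m).$$
Since $\eta$ is arbitrary, the left side is $o(\ell_m+v_m)$, uniformly in $t$ and $m$.

The function $F$ is concave, with bounded supergradient $F_1$, and $F(0)=\ell_m$. Therefore
$$F(1)=\ell_m+\int_0^1F_1(t)\,dt=\ell_m-\tfrac12v_m+o(\ell_m+v_m).$$
Both assertions follow, because $\ell(\hat K_m)=F(1)-F_1(1)$ and $2\mathcal L_T(K)=d+\tau(\log f)+\ell(K)+\langle K,W\rangle$. ∎

When an estimate does not exist, it may be defined arbitrarily without affecting the results.

**Definition 3.4** (Asymptotic efficiency). A random sequence $\hat m\in\mathcal M_T$ is *asymptotically efficient* if the loss ratio
$$\mathcal R_T(\hat m)=\frac{\ell(\hat K_{\hat m})}{\min_{m\in\mathcal M_T}\ell(\hat K_m)}$$
tends to one in probability.

## 4. THE SMALLEST ATTAINABLE LOSS

Put $L_m=\ell_m+\frac12\sigma^2k_m$, and let $m^*$ attain its minimum $L^*$ over $\mathcal M_T$. The classical proofs approximate $\ell(\hat K_m)$ by $L_m$ for all $m$. We do this only for graphs of bounded range and treat the remaining edges separately.

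Fix an integer $r\ge1$. For $m=(p,G)$, obtain $m^\circ$ by deleting all edges whose endpoints are at distance greater than $r$ in $G_0$. A graph of range $r$ has degree at most $(D_0+1)^r$. Thus there are at most $e^{C_rd}$ such graphs, and $m^\circ\in\mathcal M_T$ for large $T$. Define
$$L_m'=\ell_m+\tfrac12\sigma^2k_{m^\circ},\qquad j_m=k_m-k_{m^\circ},\qquad y_m=v_m-v_{m^\circ}.$$
Then $y_m=v(S_m\ominus S_{m^\circ})$, where the $f$-orthogonal complement $S_m\ominus S_{m^\circ}$ has dimension $j_m$.

We have $B_{m^\circ}=B_m$ and $\|B_m\|^2\ge\beta_T(p)$, with equality if $G\supseteq G_0$. Lemma 2.3 therefore gives, with constants not depending on $r$,
$$L^*\le L_{m^\circ}\le CL_m',\qquad L_m\ge L_m'\ge c\sigma^2N_T(p),\qquad L^*\le C\sigma^2N_T(p).\tag{4.1}$$
In particular, $L^*/(\sigma^2d)\to\infty$.

**Lemma 4.1.** *For every $\eta\in(0,1/2)$, the integer $r$ can be chosen so that, for large $T$ and all $m\in\mathcal M_T$,*
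$$\|\Pi_mK_0-\Pi_{m^\circ}K_0\|_f\le C\eta\,\ell_m^{1/2},\qquad L_m'\ge(1-C\eta)L^* .$$

The variables $v(S)$ are quartic in the observations. Nevertheless, on $\Omega_T$ they obey the exponential bound of the $\chi^2$ distribution with the exact leading constant.

**Lemma 4.2.** *The following bounds hold uniformly over $m=(p,G)$ with $p\le P_T$ and $\deg G\le2D_T$.*

(i) *Uniformly in $A\in S_m$,*
$$\log\mathbb E\big[\exp(\sigma^{-2}\langle A,\tilde W\rangle)1_{\Omega_T}\big]\le(1+o(1))\frac{\|A\|_f^2}{2\sigma^2}.$$
(ii) *Uniformly in $0\le s\le1/4$ and in subspaces $S\subseteq S_m$, with $k=\dim S$,*
$$\log\mathbb E\big[\exp(s\,v(S)/\sigma^2)1_{\Omega_T}\big]\le-\tfrac k2\log(1-2s)+o(k+dp).$$
(iii) *For fixed $\eta\in(0,1)$ and large $T$,*
$$\mathbb P\big(\Omega_T\cap\{v_m\le(1-\eta)\sigma^2k_m\}\big)\le C_\eta\exp(-c\eta^2k_m).$$

**Lemma 4.3.** *Fix $r$ and $\eta\in(0,1)$. With probability tending to one, the inequalities*
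$$|v_m-\sigma^2k_m|\le\eta L_m,\qquad|\langle\Pi_mK_0-\Pi_{m^*}K_0,W\rangle|\le\eta L_m$$
*hold for $m=m^*$ and for all $m\in\mathcal M_T$ whose graph has range $r$.*

Given $\eta$, choose $r$ by Lemma 4.1 and apply Lemma 4.3 to $m^\circ$. By (3.2) and (4.1), with probability tending to one,
$$\big|\ell(\hat K_m)-L_m'-\tfrac12y_m\big|\le C\eta(L_m'+y_m)\qquad\text{for all }m\in\mathcal M_T.\tag{4.2}$$

**Theorem 4.4.** *We have $\min_{m\in\mathcal M_T}\ell(\hat K_m)/L^*\to1$ in probability.*

*Proof.* For small $\eta$, (4.2) and Lemma 4.1 bound every $\ell(\hat K_m)$ from below by $(1-C\eta)L^*$. By (3.2) and Lemma 4.3, $\ell(\hat K_{m^*})\le(1+C\eta)L^*$. Both statements hold with probability tending to one, and $\eta$ is arbitrary. ∎

## 5. THE THRESHOLD FOR EFFICIENT MODEL SELECTION

Let $\hat m$ minimize Eichler's criterion
$$C_T(m)=\mathcal L_T(\hat K_m)+c_h\frac{k_m}T$$
over $\mathcal M_T$. Choose $\eta$ and $r$ as in (4.2). The difference $\Pi_mK_0-\Pi_{m^\circ}K_0$ lies in $S_m\ominus S_{m^\circ}$, so Lemma 4.1 yields
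$$|\langle\Pi_mK_0-\Pi_{m^\circ}K_0,W\rangle|\le C\eta(\ell_my_m)^{1/2}.$$
Combine this with (3.3), (4.1) and Lemma 4.3 for $m^\circ$ and $m^*$. With probability tending to one, we obtain for all $m\in\mathcal M_T$
$$\Big|2C_T(m)-2C_T(m^*)-\big(L_m'-L^*+\sigma^2j_m-\tfrac12y_m\big)\Big|\le C\eta(L_m'+y_m).\tag{5.1}$$

Efficiency thus depends on how far $y_m$ can exceed $2\sigma^2j_m$. With $\bar D=\min\{D_T,d\}$ and $0<\theta<1$, define
$$\Xi_T(p,\theta)=\min\Big\{d\bar D\log\frac{ed}{\bar D},\ d^2\theta^p\Big\},\qquad \Psi_T(\theta)=\max_{Q_T\le p\le P_T}\frac{\Xi_T(p,\theta)}{dp+T\beta_T(p)}.$$
The first term in the minimum bounds the logarithm of the number of candidate graphs, since each vertex has at most $(ed/\bar D)^{\bar D}$ possible neighbourhoods.

**Lemma 5.1.** *Let $\theta>2/e$ and $\Psi_T(\theta)\to0$. There is $\delta\in(0,1)$, depending only on $\theta$, such that for all fixed $r$ and $\eta>0$, with probability tending to one,*
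$$y_m\le(2-\delta)\sigma^2j_m+\eta L_m'\qquad\text{for all }m\in\mathcal M_T .$$

**Lemma 5.2.** *Let $\theta<2/e$, and let $p=p_T\le P_T$ satisfy $\Xi_T(p,\theta)/(dp)\to\infty$. There is $\delta>0$ such that, with probability tending to one, some graph $G_1$ with edge set $E_1$ and $\deg G_1\le D_T/2$ satisfies*
$$v_{(p,G_1)}\ge\sigma^2\max\big\{(2+\delta)(2p+1)|E_1|,\ \delta\,\Xi_T(p,\theta)\big\}.$$

We can now state the main result.

**Theorem 5.3.** *Let Assumptions 2.1 and 3.1 hold.*

(i) *If $\Psi_T(\theta)\to0$ for some $\theta>2/e$, then $\mathcal R_T(\hat m)\to1$ in probability.*

(ii) *If $\Psi_T(\theta)\to\infty$ for some $\theta<2/e$, then $\mathcal R_T(\hat m)\to\infty$ in probability. More precisely, $\mathbb P\{\mathcal R_T(\hat m)\ge c_\theta\Psi_T(\theta)\}\to1$.*

*Proof.* All random inequalities below hold with probability tending to one.

(i) Take $\delta$ from Lemma 5.1, and let $\eta$ be small compared with $\delta$. The lemma gives $\sigma^2j_m-\frac12y_m\ge\frac\delta4y_m-\eta L_m'$. Since $C_T(\hat m)\le C_T(m^*)$, (5.1) implies
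$$(1-C\eta)L_{\hat m}'+(\delta/4-C\eta)\,y_{\hat m}\le L^* .$$
By Lemma 4.1, also $L_{\hat m}'\ge(1-C\eta)L^*$. Hence $L_{\hat m}'\le(1+C\eta)L^*$ and $y_{\hat m}\le C\eta L^*/\delta$. Now (4.2) gives $\ell(\hat K_{\hat m})\le(1+C\eta/\delta)L^*$. As $\eta$ is arbitrary, Theorem 4.4 proves the assertion.

(ii) Let $p$ attain the maximum in $\Psi_T(\theta)$, and write $\Xi=\Xi_T(p,\theta)$, so that $N_T(p)=o(\Xi)$. Take $\delta$ and $G_1$ from Lemma 5.2, and then fix $\eta$ small compared with $\min\{\delta,1\}$. The model $m=(p,G_0\cup G_1)$ is a candidate for large $T$. It satisfies
$$L_m'\le C_r\sigma^2N_T(p)=o(\sigma^2\Xi),\qquad v_{m^\circ}\le CL_m',\qquad v_m\ge\delta\sigma^2\Xi .$$
Thus $y_m=(1-o(1))v_m$. Moreover, $\sigma^2j_m\le\sigma^2(2p+1)|E_1|\le v_m/(2+\delta)$. By (5.1),
$$2C_T(\hat m)-2C_T(m^*)\le-\Big(\frac12-\frac1{2+\delta}-C\eta-o(1)\Big)v_m\le-c_\theta\sigma^2\Xi .$$
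On the other hand, (5.1) for $\hat m$ bounds the left side from below by $-L^*-y_{\hat m}$. Since $L^*=o(\sigma^2\Xi)$, we get $y_{\hat m}\ge c_\theta\sigma^2\Xi$. Then (4.2) and (4.1) give $\ell(\hat K_{\hat m})\ge c_\theta\Psi_T(\theta)L^*$, and Theorem 4.4 completes the proof. ∎

The theorem makes no assertion in the boundary cases where neither hypothesis holds. We now evaluate $\Psi_T$ in three situations, always with $Q_T=1$. The first is the setting of Eichler's theorem.

**Corollary 5.4** (Fixed dimension). *Let $X$ be a fixed Gaussian process with absolutely summable covariances and everywhere positive definite spectral matrix, and suppose that it is not an autoregression of finite order. If $P_T\to\infty$ and $P_T\log P_T=o(T)$, then minimizing $C_T$ over all graphs and all orders $p\le P_T$ is asymptotically efficient.*

*Proof.* Wiener's lemma gives Assumption 2.1. Assumption 3.1 holds if $D_T\to\infty$ slowly enough, because $\beta_T(p)>0$ does not depend on $T$. Finally, $\Xi_T\le d^2$, so $\Psi_T(\theta)\to0$. ∎

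In the next two corollaries, $\asymp$ denotes two-sided bounds that are uniform in $p$ and $T$. Assumption 3.1(ii) then holds automatically.

**Corollary 5.5** (Geometric decay). *Let $\beta_T(p)\asymp d\rho^{2p}$ with $0<\rho<1$. Suppose that $P_T/\log T\to\infty$ and $\log d/\log T\to\gamma\in(0,\infty)$, and that $\gamma<1$ or $D_T=T^{o(1)}$. Put*
$$\gamma_c=\frac{1-\log2}{2\log(1/\rho)} .$$
*Then, in probability, $\mathcal R_T(\hat m)\to1$ if $\gamma<\gamma_c$, and $\mathcal R_T(\hat m)\to\infty$ if $\gamma>\gamma_c$.*

*Proof.* Put $p_0=\log T/(2\log(1/\rho))$, so that $(2/e)^{p_0}=T^{-\gamma_c}$. Choose $\gamma'$ strictly between $\gamma$ and $\gamma_c$, and define the constant $\theta$ by $\theta^{p_0}=T^{-\gamma'}$.

If $\gamma<\gamma_c$, then $\theta>2/e$, and for $p=tp_0$
$$\frac{\Xi_T(p,\theta)}{N_T(p)}\le C\,\frac{\min\{D_T\log(ed),\ T^{\gamma-t\gamma'+o(1)}\}}{\max\{1,T^{1-t}\}} .$$
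For $\gamma<1$, this is at most $T^{\max\{\gamma-1,\gamma-\gamma'\}+o(1)}\to0$. For $D_T=T^{o(1)}$, fix $t_0\in(\gamma/\gamma',1)$. Use the first term of the minimum when $t\le t_0$ and the second when $t>t_0$. In both cases $\Psi_T(\theta)\to0$.

If $\gamma>\gamma_c$, then $\theta<2/e$. At $p=\lceil p_0\rceil$ we have $N_T(p)=O(d\log T)$. Both $d\theta^p$ and $\bar D\log(ed/\bar D)$ are of larger order than $\log T$, the latter because $\bar D\to\infty$. So $\Psi_T(\theta)\to\infty$. ∎

For example, let $X(t)=\epsilon(t)-\frac12\epsilon(t-1)$, where the inverse covariance matrix of the white noise $\epsilon$ has bounded degree and eigenvalues bounded away from zero and infinity. Take $D_T=d$, $P_T=\lceil\log^2T\rceil$ and $\gamma<1/2$. Selection among all $2^{d(d-1)/2}$ graphs is then efficient for $\gamma<0.2213\ldots$, and its loss ratio diverges for larger $\gamma$.

**Corollary 5.6** (Polynomial decay). *Let $\beta_T(p)\asymp dp^{-\alpha}$ with $\alpha>1$, and let $P_T\ge T^{1/(1+\alpha)}$. Then, in probability, $\mathcal R_T(\hat m)\to1$ if $D_T(\log ed)^{1+\alpha}/T\to0$, and $\mathcal R_T(\hat m)\to\infty$ if $D_T(\log ed)^{1+\alpha}/T\to\infty$.*

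*Proof.* In the first case take $\theta=3/4$. For $p\le4\log d$, the ratio $\Xi_T/N_T$ is $O(D_T(\log ed)^{1+\alpha}/T)$. For larger $p$ it is at most $d/N_T(p)$, which tends to zero uniformly.

In the second case, $\log d$ exceeds a positive power of $T$, since $D_T=o(\sqrt T)$. Take $\theta=1/2$ and $p=\min\{P_T,\lfloor\log d\rfloor\}$. Then $\Xi_T\ge cdD_T\log d$, whereas $N_T(p)=O(d\log d+dT(\log d)^{-\alpha})$. So $\Psi_T(\theta)\to\infty$. ∎

Under polynomial decay, the criterion can therefore remain efficient when $\log d$ grows like a power of $T$.

## APPENDIX A. GAUSSIAN INEQUALITIES AND THE TAPERED PERIODOGRAM

We use the following standard facts. For (G1) and (G4) see Boucheron et al. (2013) and Vershynin (2018), for (G2) Janson (1997), and for (G3) Maurey (1991).

**(G1)** Let $Y=\sum_i\mu_i(\xi_i^2-1)$ with independent standard normal $\xi_i$, and let $\mu=\max_i|\mu_i|$. Then $\log\mathbb Ee^Y\le\sum_i\mu_i^2/(1-2\mu)$ if $\mu<1/2$. In all cases,
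$$\mathbb P(|Y|>x)\le2\exp\Big(-c\min\Big\{\frac{x^2}{\sum_i\mu_i^2},\frac x\mu\Big\}\Big).$$

**(G2)** A polynomial $Y$ of degree at most two in Gaussian variables satisfies $\mathbb EY^4\le81(\mathbb EY^2)^2$.

**(G3)** If two Borel sets in $\mathbb R^n$ are at distance $x$, the product of their standard Gaussian measures is at most $e^{-x^2/4}$.

**(G4)** The expected supremum of a centred Gaussian process is monotone in the variances of its increments (Sudakov-Fernique). The variance of the supremum of a bounded Gaussian process, centred or not, is at most the supremum of the variances.

Associate with $A$ the operator $\mathsf A=(A[s-t])_{s,t\in\mathbb Z}$, and let $\mathsf h$ denote multiplication by $(h_t)$. Then $\langle A,I\rangle=T_2^{-1}X'\mathsf{hAh}X$, and $X$ has covariance operator $\mathsf f$. Hence $\langle A,\tilde W\rangle$ has the form in (G1), with
$$\mu\le C\|A\|_\infty/T,\qquad2\sum_i\mu_i^2=\operatorname{var}\langle A,I\rangle=2T_2^{-2}\operatorname{tr}[(\mathsf{hAhf})^2]\le C\|A\|^2/T.\tag{A.1}$$

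**Lemma A.1.** *Uniformly over $p\le P_T$ and $A\in\mathcal H$ of order $p$,*
$$\operatorname{var}\langle A,I\rangle=(1+o(1))\sigma^2\|A\|_f^2,\qquad\langle A,\mathbb EI-f\rangle=o\big(\sigma\sqrt{dp}\big)\|A\|.$$
*For fixed $\eta$, the first statement also holds when the spectral matrix $f$ is replaced throughout by the function $g$ of Lemma 2.4.*

*Proof.* Bounded variation gives $\sum_t(h_{t+u}-h_t)^2\le C|u|$. So for any matrix trigonometric polynomial $B$ of order $q$, the commutator of $\mathsf B$ and $\mathsf h$ has Hilbert-Schmidt norm at most $C\sqrt q$ times the $L^2$ norm of $B$.

Apply this to $A$ and to $B=Ag$. The operators $\mathsf{hAhg}$, $\mathsf h^2\mathsf B$ and $\mathsf B\mathsf h^2$ have Hilbert-Schmidt norms at most $C\sqrt T\|A\|$. In that norm they differ by at most $C(P_T+r_\eta)^{1/2}\|A\|$. Thus
$$\operatorname{tr}[(\mathsf{hAhg})^2]=\operatorname{tr}[\mathsf h^2\mathsf B^2\mathsf h^2]+o(T)\|A\|^2=T_4\|A\|_g^2+o(T)\|A\|^2 .$$
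Since $2T_4/T_2^2\sim\sigma^2$, this proves the variance formula for $g$. Both $\operatorname{tr}[(\mathsf{hAhg})^2]$ and $\|A\|_g^2$ are monotone and homogeneous of degree two in $g$. Letting $\eta\downarrow0$ gives the formula for $f$.

Finally, $\mathbb EI[u]=\omega(u)f[u]$ with $\omega(u)=T_2^{-1}\sum_th_{t+u}h_t$, and
$$\omega(0)=1,\qquad|\omega(u+1)-\omega(u)|\le C/T.\tag{A.2}$$
Therefore $|\langle A,\mathbb EI-f\rangle|\le C(p/T)\|f\|\|A\|$. Now use $\|f\|\le c_0\sqrt d$ and $P_T=o(T)$. ∎

## APPENDIX B. PROOFS OF THE LEMMAS

*Proof of Lemma 2.3.* (i) We have $x-\log(1+x)\ge c\min\{x^2,|x|\}$ for $x>-1$. Split $H_K$ into its spectral parts on $(-1,1]$ and on $(1,\infty)$. The first has squared norm at most $C\ell(K)$. The second is nonnegative definite, and its value under $\tau$ is at most $C\ell(K)$. Pairing both parts with $f^{-1/2}Zf^{-1/2}$ gives (2.2).

(ii) Put $t_a=\sum_{b,u}|B_{m,ab}[u]|$ and
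$$A_m=K_0-B_m+\operatorname{diag}\big(t_a1\{t_a>1/(2c_0)\}\big)\in S_m .$$
Diagonal dominance gives $B_m\le\operatorname{diag}(t_a)$. Hence $A_m\ge K_0-(2c_0)^{-1}\mathbb 1_d\ge K_0/2$.

Choose $M$ with $\psi(M)\le1/(4c_0)$. If $t_a>1/(2c_0)$, the lags $|u|\le M$ account for at least half of $t_a$. By the Cauchy-Schwarz inequality,
$$t_a^2\le4(D_0+1)(2M+1)\sum_{b,u}B_{m,ab}[u]^2 .$$
Summing over these $a$ gives $\|A_m-K_0\|\le C\|B_m\|$.

(iii) Since $x-\log(1+x)\le x^2$ for $x\ge-1/2$, we have $\ell_m\le\ell(A_m)\le C\|B_m\|^2$. Conversely, $\|B_m\|^2=\langle K_0-K,B_m\rangle$ for $K\in S_m^+$, and $\|B_m\|_\infty\le\|K_0\|_1\le C$. So (2.2) gives $\|B_m\|^2\le C\ell(K)$. ∎

*Proof of Lemma 2.4.* (i) Truncating $K_0$ at lag $M$ changes it by at most $\psi(M)$ in $\|\cdot\|_\infty$. Apply to the truncation a real polynomial that approximates $1/x$ uniformly on $[(2c_0)^{-1},2c_0]$. For a suitable $M$ and polynomial, both independent of $T$, the result $g$ has the required accuracy. Order and range are subadditive under multiplication, and $\|\cdot\|_1$ is submultiplicative. This gives the remaining bounds.

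(ii) The operator $\Gamma A=\pi_m(gAg)$ is self-adjoint on $S_m$, with spectrum in $[(2c_0)^{-2},(2c_0)^2]$. Thus $\Theta=\mathrm{id}-(2c_0)^{-2}\Gamma$ has norm at most $1-(2c_0)^{-4}$. Choose $j$ with $(1-(2c_0)^{-4})^j\le\eta$, and put
$$U=(2c_0)^{-2}\sum_{i=0}^{j-1}\Theta^iw,\qquad Z=\Theta^jw+gUg-fUf .$$
Then $\Gamma U=w-\Theta^jw$, which is the required identity. The bounds on $\|U\|$ and $\|Z\|$ follow from the geometric series and from $\|g-f\|_\infty\le C\eta$.

By (2.1), each application of $\Theta$ multiplies $\|\cdot\|_*$ by at most $C_\eta$. It also increases the range by at most twice the range of $g$. Enlarging $r_\eta$ and $C_\eta$ completes the proof. ∎

*Proof of Lemma 3.2.* For $Y=\tilde W$ and fixed $a,b,s,t,\lambda$, the real and imaginary parts of the sum have the form $\langle A,\tilde W\rangle$ with $\|A\|^2\le CP_T$ and $\|A\|_\infty\le CP_T$. By (G1) and (A.1), the modulus of the sum exceeds $\varepsilon_T/4$ with probability at most $4\exp(-cT\varepsilon_T^2/P_T)$.

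By Bernstein's inequality for trigonometric polynomials, the supremum over $\lambda$ is at most twice the maximum over a grid of $CP_T$ points. We take a union bound over $Cd^2P_T^3$ events. If $C_1$ is large, then with probability tending to one all sums for $\tilde W$ are at most $\varepsilon_T/2$ in modulus.

The corresponding sums for $f$ are $O(\log P_T)$, by the $L^1$ bound for the Dirichlet kernel. Summation by parts and (A.2) show that those for $\mathbb EI-f$ are $O(P_T\log P_T/T)=o(\varepsilon_T)$. ∎

*Proof of Lemma 4.1.* Let $m$ be any model. Apply Lemma 2.4(ii) to $w=\pi_m(gB_mg)$, and put
$$\Delta=U-B_m,\qquad Z_1=gB_mg-fB_mf-Z .$$
Then $\pi_m(f\Delta f)=\pi_mZ_1$, and
$$\|\Delta\|\le C\|B_m\|,\qquad\|Z_1\|\le C\eta\|B_m\|,\qquad\|\Delta\|_\infty+\|Z_1\|_\infty\le C_\eta\|B_m\|_1.\tag{B.1}$$
Since $B_m$ has range one, $K_0+\Delta=\pi_mK_0+U$ has range $r=3r_\eta+1$. With this $r$, it belongs to $S_{m^\circ}$. The point of $S_{m^\circ}$ closest to $\Pi_mK_0$ is $\Pi_{m^\circ}K_0$. Hence
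$$\|\Pi_mK_0-\Pi_{m^\circ}K_0\|_f\le\|\Pi_mK_0-K_0-\Delta\|_f=\|\Pi_m\Delta\|_f\le C\|Z_1\| .$$
This proves the first assertion.

For the second, we first restore the large coefficients that $m=(p,G)$ omits. Let $\delta>0$ be small, depending on $\eta$, and choose $M$ with $\psi(M)\le\delta$. Obtain $n$ from $m$ by raising the order to $\max\{p,M\}$ and adding each missing edge $a-b$ with $\sum_{|u|\le M}|K_{0,ab}[u]|>\delta$. At most $C_\delta\|B_m\|^2$ edges are added, and
$$\|B_n\|\le\|B_m\|,\qquad\|B_n\|_1\le(D_0+1)\delta .$$
For large $T$ we have $n^\circ\in\mathcal M_T$ and
$$\sigma^2(k_{n^\circ}-k_{m^\circ})\le C_{r,\delta}\,\sigma^2(d+P_T\ell_m)=o(L^*+\ell_m).\tag{B.2}$$

Now construct $\Delta$ and $Z_1$ for the model $n$. If $\delta$ is small enough, (B.1) shows that $\tilde K=K_0+\Delta\ge K_0/2$, so $\tilde K\in S_{n^\circ}^+$. The resolvent identity gives
$$\pi_n(f-\tilde K^{-1})=\pi_nZ_2,\qquad Z_2=Z_1-f\Delta\tilde K^{-1}\Delta f .$$
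For small $\delta$, (B.1) also gives $\|Z_2\|\le C\eta\|B_m\|$ and $\|Z_2\|_\infty\le\eta$. For $K\in S_m^+\subseteq S_n^+$, convexity and Lemma 2.3 now yield
$$\ell(K)\ge\ell(\tilde K)+\langle K-K_0-\Delta,Z_2\rangle\ge\ell(\tilde K)-C\eta\,\ell(K).$$
Thus $\ell_{n^\circ}\le(1+C\eta)\ell_m$. Together with (B.2), this gives $L^*\le L_{n^\circ}\le(1+C\eta)L_m'+o(L^*)$, uniformly in $m$. ∎

*Proof of Lemma 4.2.* (i) Fix a small $\eta$, take $C_\eta$ from Lemma 2.4, and consider the compact convex sets
$$\mathcal W=\{w\in S_m:\|w\|_*\le\bar\varepsilon_T\},\qquad\mathcal U=\{U\in S_m:\|U\|_\infty\le C_\eta\bar\varepsilon_T\}.$$
Fix $A\in S_m$. For each $w\in\mathcal W$, Lemma 2.4 provides $U\in\mathcal U$ satisfying (3.6). For this $U$,
$$\langle A-U,w\rangle+\tfrac12\|U\|_f^2=\langle A,w^\sharp\rangle_f-\tfrac12\|w^\sharp\|_f^2+\tfrac12\|U-w^\sharp\|_f^2\le\tfrac12(1+\eta)\|A\|_f^2 .$$
The left side is convex in $U$ and affine in $w$. By the minimax theorem, a single nonrandom $U\in\mathcal U$ satisfies this inequality for all $w\in\mathcal W$. The choice $w=0$ shows that $\|U\|_f^2\le(1+\eta)\|A\|_f^2$.

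On $\Omega_T$ we may take $w=\pi_m\tilde W$. This gives
$$\langle A,\tilde W\rangle\le\langle U,\tilde W\rangle-\tfrac12\|U\|_f^2+\tfrac12(1+\eta)\|A\|_f^2 .$$
Since $\|U\|_\infty\to0$ uniformly, (G1), (A.1) and Lemma A.1 give
$$\log\mathbb E\exp(\sigma^{-2}\langle U,\tilde W\rangle)\le(1+o(1))\frac{\|U\|_f^2}{2\sigma^2}.$$
Combining the last two displays and letting $\eta\downarrow0$ proves (i).

(ii) We use the Gaussian mixture argument of Hsu et al. (2012). Define $\tilde v(S)$ like $v(S)$, with $\tilde W$ in place of $W$. In (i), put $A=\sigma\sqrt{2s}\,\zeta$, where $\zeta$ is standard Gaussian in $(S,\langle\cdot,\cdot\rangle_f)$, and integrate over $\zeta$. Uniformly in $0\le s\le1/3$, this gives
$$\mathbb E\big[\exp(s\,\tilde v(S)/\sigma^2)1_{\Omega_T}\big]\le\{1-2s(1+o(1))\}^{-k/2}.$$
By Lemma A.1, $v(S)^{1/2}\le\tilde v(S)^{1/2}+o(\sigma\sqrt{dp})$. Hence $v(S)\le(1+o(1))\tilde v(S)+o(\sigma^2dp)$ with nonrandom remainders, and (ii) follows.

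(iii) For $A\in S_m$, the function $A^2$ has order $2P_T$, and each row of $A$ has at most $2D_T+1$ nonzero entries. On $\Omega_T$, summation over the rows therefore gives $|\langle A^2,W\rangle|\le\bar\varepsilon_T\|A\|^2$. Hence, in the Euclidean norm,
$$|\mathsf{Ah}X|^2=T_2\langle A^2,I\rangle\le CT\|A\|^2 .$$
For two samples $x,y\in\Omega_T$, the values of $\langle A,I\rangle$ differ by
$$T_2^{-1}|(x-y)'\mathsf{hAh}(x+y)|\le C\sigma\|A\|\,|x-y| .$$
Write the sample as a linear image of a standard Gaussian vector under a map of norm at most $\sqrt{c_0}$. As a function of that vector, $v_m^{1/2}$ is then $C\sigma$-Lipschitz on $\Omega_T$.

Lemma A.1 gives $\mathbb Ev_m\ge(1-o(1))\sigma^2k_m$. By (G2) and Minkowski's inequality, $\mathbb Ev_m^2\le81(\mathbb Ev_m)^2$. The Paley-Zygmund inequality and Lemma 3.2 show that, for large $T$, the event
$$\Omega_T\cap\{v_m\ge(1-\eta/2)\sigma^2k_m\}$$
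has probability at least $c\eta^2$. Its distance from the event in (iii) is at least $c\eta\sqrt{k_m}$. Now apply (G3). ∎

*Proof of Lemma 4.3.* We show that, for each $m\in\mathcal M_T$, the inequalities fail on $\Omega_T$ with probability at most $C_\eta\exp(-c_\eta L_m/\sigma^2)$. Note that $dp\le k_m\le2L_m/\sigma^2$.

For the upper deviation of $v_m$, use Markov's inequality and Lemma 4.2(ii) with $s=\eta/8$, together with $-\frac12\log(1-2s)\le s+2s^2$. A lower deviation is impossible unless $\sigma^2k_m\ge\eta L_m$. In that case, Lemma 4.2(iii) applies with $\eta/2$.

The function $A=\Pi_mK_0-\Pi_{m^*}K_0$ satisfies $\|A\|_f^2\le C(\ell_m+\ell_{m^*})\le CL_m$. It belongs to a model with degree at most $2D_T$ and order $q\le P_T$, where $\sigma^2dq\le2L_m$. Lemma A.1 gives $\langle A,\mathbb EI-f\rangle=o(L_m)$. Lemma 4.2(i), applied to multiples of $A$, gives the required bound for $\langle A,\tilde W\rangle$.

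Finally, $L_m/\sigma^2\ge L^*/(2\sigma^2)+p/4$. The failure probabilities therefore sum to at most
$$C_\eta\exp(C_rd-c_\eta L^*/\sigma^2)\sum_{p\ge1}e^{-c_\eta p},$$
which tends to zero. ∎

*Proof of Lemma 5.1.* Choose $\delta\in(0,1)$ with $(2/e)e^{\delta/2}<\theta$. Suppose that $\nu$ edges are deleted in passing from $m$ to $m^\circ$, so that $j_m=(2p+1)\nu$. For large $T$, Lemma 4.2(ii) with $s=1/4$ gives
$$\mathbb E\Big[\exp\Big(\frac{y_m-(2-\delta)\sigma^2j_m}{4\sigma^2}\Big)1_{\Omega_T}\Big]\le\theta^{j_m/2}e^{o(dp)}\le\theta^{p\nu}e^{o(dp)} .$$
The sum of $\theta^{p\nu}$ over the candidate graphs is at most their number. It is also at most $e^{C_rd}(1+\theta^p)^{d^2}$. Hence it is at most $\exp(C_rd+\Xi_T(p,\theta))$.

By (4.1) and Markov's inequality, the assertion fails on $\Omega_T$ with probability at most
$$\sum_{p=Q_T}^{P_T}\exp\big\{-c\eta N_T(p)+C_rd+\Xi_T(p,\theta)+o(dp)\big\}.$$
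The last three terms in the exponent are $o(N_T(p))$, uniformly in $p$. Since $N_T(p)\ge p$ and $\min_pN_T(p)\to\infty$, the sum tends to zero. ∎

*Proof of Lemma 5.2.* Put $n=2p+1$. The hypothesis implies $d\theta^p\to\infty$. Thus $d\to\infty$, $\bar D\to\infty$ and $n\le C\log d$.

Choose $x>2$ with $xe^{1-x}>\theta$, and then $\eta>0$ with $(1-8\eta)x>2$. By Cramér's theorem, $j^{-1}\log\mathbb P(\chi_j^2\ge xj)\to\frac12\log(xe^{1-x})$ as $j\to\infty$. Hence $\mathbb P(\chi_n^2\ge xn)\ge c_\theta\theta^p$ for all $p\ge1$.

Take $g$ from Lemma 2.4. A greedy choice yields disjoint vertex sets $V_1,V_2$ of common size $s$, with $c_\theta d\le s\le d/2$, such that the vertices of $V_1\cup V_2$ are at mutual distance greater than $r_\eta$ in $G_0$. The restriction of $g$ to $V_1\cup V_2$ is then diagonal. Define $\kappa$, $z$ and $\nu$ by
$$\kappa=\min\Big\{\mathbb P(\chi_n^2\ge xn),\frac{\bar D}{4d}\Big\},\qquad\mathbb P(\chi_n^2\ge z)=\kappa,\qquad\nu=\lfloor s^2\kappa/2\rfloor .$$
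Then $\nu\to\infty$ and $z\ge xn$. Comparison with $\chi_2^2$ gives $z\ge2\log(1/\kappa)$. Whichever term defines $\kappa$, it follows that
$$\nu z\ge c_\theta\,\Xi_T(p,\theta).\tag{B.3}$$

Call a bipartite graph between $V_1$ and $V_2$ *admissible* if it has $\nu$ edges and degree at most $\bar D/2$. Let $\mathcal A$ be the set of $A\in\mathcal H$ of order $p$ with $\|A\|_g\le1$ whose nonzero entries all lie on the edges of one admissible graph. We bound $\sup_{A\in\mathcal A}\langle A,W\rangle$ from below in three steps.

*Step 1: independent scores.* Let $\zeta(A)$ be a centred Gaussian process with covariance $\langle\cdot,\cdot\rangle_g$. The $n$-dimensional spaces belonging to different pairs $(a,b)\in V_1\times V_2$ are $g$-orthogonal. Therefore
$$\sup_{A\in\mathcal A}\zeta(A)=\max_{G_1\text{ admissible}}\Big(\sum_{(a,b)\in E_1}Y_{ab}\Big)^{1/2},$$
where the $Y_{ab}$ are independent $\chi_n^2$ variables.

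The pairs with $Y_{ab}\ge z$ form a random bipartite graph with $(1+o_P(1))s^2\kappa$ edges and mean degree $s\kappa\le\bar D/8$. By Chebyshev's inequality, the expected number of its edges with an endpoint of degree above $\bar D/2$ is $O(s^2\kappa/\bar D)$. With probability tending to one, it therefore contains an admissible graph. Hence
$$\mathbb E\sup_{A\in\mathcal A}\zeta(A)\ge(1-o(1))\sqrt{\nu z}.\tag{B.4}$$

*Step 2: conditional variances.* Let $X_i$ collect the observations of the components in $V_i$, and let $\Sigma_i$ be the covariance matrix that $X_i$ would have under $g$. The true covariance matrix of $(X_1,X_2)$ lies between $(1-\eta)(\Sigma_1\oplus\Sigma_2)$ and $(1+\eta)(\Sigma_1\oplus\Sigma_2)$.

For $A$ of order $p$ supported on the pairs between $V_1$ and $V_2$, write $\langle A,I\rangle=X_1'M_AX_2$. Given $X_2$, this variable is Gaussian. By monotonicity of Schur complements, its conditional variance lies between $(1-\eta)q(A)$ and $(1+\eta)q(A)$, where
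$$q(A)=X_2'M_A'\Sigma_1M_AX_2 .$$
Also, $\mathbb Eq(A)$ lies within the factors $1\pm\eta$ of $\operatorname{tr}(M_A'\Sigma_1M_A\Sigma_2)$. This trace is the variance of $\langle A,I\rangle$ under $g$, which equals $(1+o(1))\sigma^2\|A\|_g^2$ by Lemma A.1.

If $\|A\|_g=1$, then $\|A\|_\infty^2\le Cn$. So $q(A)/\sigma^2$ is a nonnegative quadratic form in standard normal variables, with trace at most $C$ and eigenvalues at most $Cn/T$. By (G1), it deviates from its mean by more than $\eta$ with probability at most $2\exp(-c\eta^2T/n)$.

Consider the stars with centre in $V_1$ and $\min\{\bar D,s\}$ leaves in $V_2$. There are at most $d^{\bar D+1}$ of them. The unit sphere of the space supported on one star has a $1/4$-net of at most $9^{n\bar D}$ points. The supremum of the modulus of a quadratic form on the sphere is at most twice its maximum on the net. Since $n\bar D(n+\log d)\le CP_TD_T\log d=o(T)$, a union bound shows that, with probability tending to one,
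$$\big|q(A)-\sigma^2\|A\|_g^2\big|\le4\eta\sigma^2\|A\|_g^2\tag{B.5}$$
for all $A$ of order $p$ supported on one such star.

Both $q(A)$ and $\|A\|_g^2$ are sums of contributions from the centres in $V_1$, because $g$ is diagonal on $V_1\cup V_2$. Thus (B.5) extends to all differences of elements of $\mathcal A$.

*Step 3: comparison.* Condition on a value of $X_2$ for which (B.5) holds. Then $\langle A,W\rangle=\mu(A)+\xi(A)$, where $\mu$ is a fixed linear function and $\xi$ is a centred linear Gaussian process. Since $\mathcal A=-\mathcal A$, the suprema of $\xi+\mu$ and $\xi-\mu$ over $\mathcal A$ have the same distribution. Their common expectation is therefore at least that of $\sup_{\mathcal A}\xi$.

By Step 2, the increments of $\xi$ on $\mathcal A$ have at least the variances of those of $\sigma\sqrt{1-5\eta}\,\zeta$. So (G4) and (B.4) show that $\sup_{\mathcal A}\langle A,W\rangle$ has conditional mean at least $(1-o(1))\sigma\{(1-5\eta)\nu z\}^{1/2}$ and conditional variance at most $C\sigma^2$.

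We have $\nu z\to\infty$ and $\|A\|_f\le(1+\eta)\|A\|_g$. With probability tending to one, some admissible graph $G_1$ therefore satisfies
$$v_{(p,G_1)}\ge(1-8\eta)\sigma^2\nu z .$$
The lemma follows from $z\ge xn$, the choice of $\eta$, and (B.3). ∎
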